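\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\gnd}{\mathrm{GND}}
\newcommand{\Inj}{\mathrm{Inj}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\tterm}{\mathsf{t}}
\newcommand{\pterm}{\mathsf{p}}

\title{A Dichotomy for Implicitly Learning Universal\\ Knowledge Bases with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
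We study how to answer ground queries about an infinite domain from background knowledge and partially observed examples. Belle and Juba showed that a universal theory with $k$ variables per clause can be learned implicitly once the examples witness it on $k$ additional individuals, provided that no clause tests two variables for equality. That proviso excludes keys, functional dependencies and antisymmetry. We determine when a guarantee of this kind survives without it.

Let the constraints of the theory come from a language $\Gamma$ over $d$ values that includes equality of values and all constants. If $\Gamma$ satisfies the Taylor condition, which marks the tractable side of the constraint satisfaction dichotomy, then $(2d-1)k$ additional individuals suffice, whatever the size and vocabulary of the theory. Otherwise no fixed number suffices even for $k=2$, regardless of time and sample size, and theories with $O(k)$ clauses can require more individuals than a tower of $k-1$ twos. The positive half rests on a new extension theorem: over a Taylor language, a universal theory that holds on $(2d-1)k$ individuals besides those it mentions has an infinite model. For finite Taylor languages, background knowledge with boundedly many variables per clause, and queries in clausal form, the learning algorithm runs in polynomial time.
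\end{abstract}

\section{Introduction}

An agent that reasons needs premises, and many of its premises have to come from experience. Valiant's PAC semantics \cite{valiant} accounts for such premises by asking that they hold with high probability under an unknown distribution. Khardon and Roth \cite{kr} showed that answering queries from examples can be easier than first learning a theory and then reasoning with it. Juba \cite{juba} developed this into \emph{implicit learning} from partial observations. Here the agent answers a query as well as if it had been told any theory that the examples witness, although it never constructs that theory.

In first-order logic there is an immediate obstacle. A universal sentence speaks about infinitely many individuals, while an example describes finitely many. Belle and Juba \cite{bj} overcame this with a grounding trick \cite{levesque,belle}. They showed that if each clause has at most $k$ variables, then it is enough to witness the theory on the individuals that are mentioned by name and on $k$ others. This number does not depend on the size or the vocabulary of the theory. Such independence matters, because an implicit theory is unknown to the learner and may be enormous.

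Their clauses, however, may compare a variable only with a name. They cannot say that a student has at most one advisor, or that an order is antisymmetric. The proper$^+$ knowledge bases of Lakemeyer and Levesque \cite{ll} do allow the test $x=y$, but with it a theory can count, and so it can hold on many individuals and still have no infinite model. Ramsey's theorem was proved to deal with this difficulty \cite{ramsey}, and the bound it gives grows with the vocabulary. Later work on first-order implicit learning has taken other directions. Ge et al.\ \cite{gjn,gjns} study a relational probability logic through bounded-degree sum-of-squares proofs. Ge and Juba \cite{gj} handle universal queries without equality, under an assumption on the masking process and relative to space-bounded treelike proofs.

In this work, we characterize the constraint languages for which a number of individuals depending only on $k$ suffices when equality is unrestricted. We let atoms take values in any finite set of size $d$, and we let the constraints come from a language $\Gamma$ that includes equality of values and all constants. The answer is given by the Taylor condition, which separates the polynomial-time constraint satisfaction problems (CSPs) from the NP-complete ones \cite{bulatov,zhuk}.
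\begin{itemize}
\item If $\Gamma$ is Taylor, then $k+2r(d-1)$ additional individuals suffice, where $r\le k$ bounds the number of variables in an atom. This holds both for deciding entailment of ground queries (Theorem~\ref{thm:ground}) and for implicit learning (Theorem~\ref{thm:learn}). In Boolean logic the bound is at most $3k$, and parity constraints can require $2k-1$ (Proposition~\ref{prop:parity}).
\item If $\Gamma$ is not Taylor, then no fixed number suffices for $k=2$, and theories with $O(k)$ clauses can require more than a tower of $k-1$ twos (Theorem~\ref{thm:lower}). This applies to all learners, whatever their running time and sample size.
\end{itemize}
Neither statement uses a complexity assumption. A question about how much an example must reveal thus has the same answer as the question of which languages admit efficient propositional reasoning.

We remark that special cases of the positive half are known in other terms. When atoms have a single variable, a bound follows quickly from the cyclic terms of Barto and Kozik \cite{bkcyclic}. For finite languages solved by local consistency \cite{bkwidth}, a pebble argument gives a linear bound. For linear equations, a linear bound can be read from Razborov's degree bound for the pigeonhole principle \cite{razborov}, or from the work of Church and Ellenberg on FI-modules \cite{ce}. General Taylor languages mix these behaviors, and to our knowledge no bound depending only on $k$ and $\Gamma$ was known for them. Klin et al.\ \cite{kkot} decide the infinite CSP instances that arise here by looking for solutions that depend only on the order of the individuals. That does not settle our question, since an example need have no such symmetry. K\'atay, T\'oth and Vidny\'anszky \cite{ktv} found another unconditional counterpart of the CSP dichotomy, in the set-theoretic strength of compactness.

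Our proof follows Zhuk \cite{zhuk,zhukstrong} in repeatedly shrinking the sets of possible values. The new ingredient is a way of spending $2r$ individuals to shrink all of these sets at once, so that $d-1$ rounds are enough.

\section{Logical Framework}\label{sec:framework}

\textbf{Language:} The domain consists of a countably infinite set $\nat$ of \emph{names}, and distinct names denote distinct individuals. We fix a finite set $A$ of $d\ge2$ \emph{values}; ordinary logic is the case $A=\{0,1\}$. There are countably many predicates of each arity, including arity zero. An \emph{atom} is a predicate applied to variables and names, and it is \emph{ground} if it has no variables.

A \emph{constraint language} $\Gamma$ is a set, possibly infinite, of relations on $A$. Throughout, we assume that $\Gamma$ contains the equality relation on $A$ and every singleton $\{a\}$, so that observed facts can be stated in it. A \emph{constraint} is an expression $R(t_1,\dots,t_\ell)$ where $R\in\Gamma$ and the $t_i$ are atoms.

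\smallskip\noindent
\textbf{Semantics:} A \emph{model} $M$ assigns a value to every ground atom. It satisfies the ground constraint $R(t_1,\dots,t_\ell)$ if $(M(t_1),\dots,M(t_\ell))\in R$. Quantifiers range over $\nat$. A \emph{ground query} is any Boolean combination of statements $t=a$, with $t$ a ground atom and $a\in A$.

\smallskip\noindent
\textbf{Representation:} We use proper$^+$ knowledge bases \cite{ll}, with constraints in place of disjunctions.

\begin{definition}
A \emph{guard} is a Boolean combination of equalities whose two sides are variables or names. A \emph{$\Gamma$-clause} is the universal closure $\forall(e\supset c)$, where $e$ is a guard and $c$ is a constraint. A \emph{$\Gamma$-KB} is a finite set of $\Gamma$-clauses. Its \emph{rank} is the largest number of variables in one of its clauses. Its \emph{arity} is the largest number of variables in one of its atoms, and is at most the rank.
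\end{definition}

\noindent
\textbf{Grounding:} For a KB $\Sigma$ and a set $C$ of names, let
\[
\gnd(\Sigma,C)=\{c\theta : \forall(e\supset c)\in\Sigma,\ \theta\text{ substitutes names from }C,\text{ and }e\theta\text{ is true}\}.
\]
Thus $\Sigma$ is equivalent to $\gnd(\Sigma,\nat)$. Belle and Juba allow only guards built from equalities between a variable and a name. Such a guard cannot tell whether two unmentioned names are the same. With general guards, grounding on rank-many new names can miss consequences.

\begin{example}
The clause $\forall(y\ne z\supset\neg\mathit{Advises}(y,x)\lor\neg\mathit{Advises}(z,x))$ says that everyone has at most one advisor. Its constraint is Horn, its rank is $3$, and its arity is $2$.

The clause $\forall(x\ne y\supset P(x)\oplus P(y)\oplus Q=1)$ has rank $2$. It entails $Q=1$, because two of any three names agree on $P$. Its grounding on two names does not entail $Q=1$.
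\end{example}

\noindent
\textbf{Reasoning:} A \emph{polymorphism} of $\Gamma$ is an operation on $A$ that, applied coordinatewise to tuples of any $R\in\Gamma$, returns a tuple of $R$. We call $\Gamma$ \emph{Taylor} if it has a \emph{cyclic} polymorphism, meaning one of arity $n\ge2$ with $f(x_1,\dots,x_n)=f(x_2,\dots,x_n,x_1)$. This is equivalent to the other standard definitions \cite{bkcyclic}.

\begin{theorem}[\cite{bjk,bulatov,zhuk}]\label{thm:csp}
Let $\Gamma$ be finite. Satisfiability of finite sets of ground constraints is decidable in polynomial time if $\Gamma$ is Taylor, and is NP-complete otherwise.
\end{theorem}

For $A=\{0,1\}$, the Taylor languages are those contained in one of Schaefer's four classes \cite{schaefer}: the relations defined by Horn CNFs, by dual Horn CNFs, by 2-CNFs, or by systems of parity equations. Languages that are not Taylor can simulate all of Boolean logic. A relation is \emph{pp-definable} from $\Gamma$ if it is defined by an existentially quantified conjunction of relations of $\Gamma$.

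\begin{theorem}[\cite{bjk,geiger}; see also {\cite[Section 4]{zhukstrong}}]\label{thm:nontaylor}
If $\Gamma$ is not Taylor, then there are disjoint nonempty sets $A_0,A_1\subseteq A$ such that, for every Boolean relation $F\subseteq\{0,1\}^\ell$, the relation $\widehat F=\bigcup_{b\in F}A_{b_1}\times\dots\times A_{b_\ell}$ is pp-definable from $\Gamma$.
\end{theorem}

\noindent
\textbf{Algebra:} The set $A$ with the polymorphisms of $\Gamma$ is an algebra. It is \emph{idempotent}, that is, $f(a,\dots,a)=a$ for every operation $f$. All algebras in this paper are finite and idempotent. In particular, singletons and blocks of congruences are \emph{subuniverses}, meaning sets closed under the operations.

An algebra is \emph{Taylor} if it has a cyclic term operation, and \emph{minimal Taylor} if moreover no reduct with fewer term operations is Taylor. It is \emph{simple} if it has exactly two congruences. An algebra $E$ is \emph{abelian} if the diagonal of $E^2$ is a block of a congruence of $E^2$. A subuniverse of a product is \emph{subdirect} if it projects onto every factor. A subdirect binary relation is \emph{linked} if it is connected as a bipartite graph.

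We use only ternary absorption. A subuniverse $B$ \emph{absorbs} $E$ via a ternary term $\tterm$ if $\tterm(a,b,c)\in B$ whenever at least two of $a,b,c\in E$ lie in $B$. We call $E$ \emph{absorption-free} if no nonempty proper subuniverse absorbs it via any ternary term. We need the following results.

\begin{theorem}\label{thm:algebra}\leavevmode
\begin{enumerate}
\item[(a)] \cite[Corollary 4.5]{bbbkz} If $E$ is Taylor and $E^2$ has a proper, subdirect, linked subuniverse, then $E$ is not absorption-free.
\item[(b)] \cite[Section 5]{bbbkz} Every Taylor algebra has a minimal Taylor reduct. Subalgebras of finite powers of a minimal Taylor algebra are minimal Taylor. A minimal Taylor algebra has a single ternary term that witnesses all of its ternary absorptions.
\item[(c)] \cite{hm} An abelian Taylor algebra has a term operation equal to $x-y+z$ for some abelian group structure on its universe.
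\end{enumerate}
\end{theorem}

\section{Generalizing the Grounding Trick}\label{sec:ground}

This section proves our main technical result.

\begin{theorem}\label{thm:ground}
Let $\Gamma$ be Taylor, and let $\Sigma$ be a $\Gamma$-KB of rank at most $k$ and arity at most $r$, where $1\le r\le k$. Let $C$ be a finite set of names that includes those of $\Sigma$, and let $Z$ be a set of $k+2r(d-1)$ names outside $C$. If $M\models\gnd(\Sigma,C\cup Z)$, then some model of $\Sigma$ agrees with $M$ on all ground atoms whose names lie in $C$.

Consequently, for a ground query $\alpha$ with names in $C$, we have $\Sigma\models\alpha$ iff $\gnd(\Sigma,C\cup Z)\models\alpha$.
\end{theorem}

The idea is as follows. To give a value to an atom about new individuals, we can label those individuals with distinct names from $Z$ and consult $M$. The answer depends on the labels. We will remove this dependence in $d-1$ rounds, using polymorphisms to combine different labellings.

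For the rest of the section, fix a minimal Taylor reduct $\mathbf A$ of the polymorphism algebra of $\Gamma$. Its operations preserve $\Gamma$. Every algebra below is obtained from $\mathbf A$ by finite products, subalgebras and quotients, and so is Taylor. Apply Theorem~\ref{thm:algebra}(b) to the product of all nonempty subalgebras of $\mathbf A$, and let $\tterm$ be the resulting ternary term. If $B$ absorbs a subalgebra $D$ of $\mathbf A$, then $B$ times the other factors absorbs that product. Hence $B$ absorbs $D$ via $\tterm$.

\subsection{Three lemmas}

The first lemma is of a kind familiar from absorption theory \cite{bkcyclic,zhukstrong,bbbkz}. We prove the form we need.

\begin{lemma}\label{lem:simple}
Let $T_i$, $i\in I$, be finitely many simple absorption-free algebras, and let $R$ be a subdirect subuniverse of their product. Call a coordinate $i$ abelian if $T_i$ is.
\begin{enumerate}
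\item[(a)] The projection of $R$ to two coordinates is the full product or the graph of an isomorphism.
\item[(b)] $R$ is absorption-free.
\item[(c)] Let $c\in\prod_iT_i$. Suppose that $c$ agrees with some member of $R$ on all abelian coordinates, and that on any two nonabelian coordinates it agrees with some member of $R$. Then $c\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product $E\times F$ of absorption-free algebras is absorption-free. Indeed, a nonempty absorbing subuniverse projects to an absorbing subuniverse of $E$, and hence onto $E$. By idempotence each of its fibers absorbs $F$, and so equals $F$.

Now let $E$ and $T$ be absorption-free, let $T$ be simple, and let $Q$ be a subdirect subuniverse of $E\times T$. We claim that $Q$ is full or is the graph of a map $E\to T$. Relate two elements of $T$ if they have a common $Q$-neighbor. The transitive closure of this relation is a congruence. If it is equality, then $Q$ is the graph of a map. Otherwise it is all of $T^2$, and $Q$ is linked. Then
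$\{((e,t),(e',t')):(e,t')\in Q\}$
is a subdirect linked subuniverse of $(E\times T)^2$. It is full by Theorem~\ref{thm:algebra}(a), and so $Q$ is full. This proves the claim. Applying the claim in both directions gives (a).

Call $J\subseteq I$ \emph{free} if $R$ projects onto $\prod_{j\in J}T_j$. By the claim, if $J$ is free and $J\cup\{i\}$ is not, then on $R$ coordinate $i$ is a function of the coordinates in $J$. Thus $R\cong\prod_{j\in J}T_j$ for a maximal free $J$, which gives (b).

For (c), let $J_1$ be a maximal free set of abelian coordinates. Let $J_2$ be a maximal set of nonabelian coordinates in which every pair is free. We show that $J_1\cup J_2$ is free. If not, take a minimal non-free subset $J$. It has at least two elements and contains a nonabelian coordinate $i$. In the projection of $R$ to $J$, any $|J|-1$ coordinates can be chosen arbitrarily and determine the last one.

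If $|J|=2$, the two factors are isomorphic. Both coordinates are then in $J_2$, a contradiction. If $|J|\ge3$, choose two more coordinates $j,l\in J$ and fix values for those in $J\setminus\{i,j,l\}$. By idempotence, what remains is the graph of a homomorphism $g:T_i\times T_j\to T_l$. Any fiber of $g$ is a subuniverse and the graph of a bijection, and so is the graph of an isomorphism $\iota:T_i\to T_j$. The homomorphism $(x,y)\mapsto g(x,\iota(y))$ on $T_i^2$ has the diagonal as a fiber. So $T_i$ is abelian, again a contradiction.

Hence some $c'\in R$ agrees with $c$ on $J_1\cup J_2$. On $R$, each remaining abelian coordinate is a function of those in $J_1$, and each remaining nonabelian coordinate is a function of a single coordinate in $J_2$. By hypothesis $c$ obeys these same dependencies. So $c=c'$.
\end{proof}

The second lemma is the propagation argument used for bounded width \cite{bkwidth}. We write $Q[B]$ for the image of a set $B$ under a binary relation $Q$, and we compose relations from left to right.

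\begin{lemma}\label{lem:choice}
Let $E_v$, $v\in W$, be finitely many finite sets. Let $Q_{vw}\subseteq E_v\times E_w$ be relations such that $Q_{vv}$ is equality, $Q_{wv}=Q_{vw}^{-1}$, and $Q_{vw}\subseteq Q_{vu}\circ Q_{uw}$ for all $u,v,w$. Let $\B_v$ be a nonempty family of nonempty proper subsets of $E_v$, and suppose $Q_{vw}[B]\in\B_w\cup\{E_w\}$ whenever $B\in\B_v$. Then there are $B_v\in\B_v$ such that $Q_{vw}$ meets $B_v\times B_w$ for all $v,w$.
\end{lemma}

\begin{proof}
We use induction on $|W|$, the empty case being trivial. Form a digraph on the pairs $(v,B)$ with $B\in\B_v$, with an edge from $(v,B)$ to $(w,Q_{vw}[B])$ whenever the latter is a vertex. Let $\mathcal K$ be a strongly connected component with no outgoing edge.

Suppose $(v,B)$ and $(v,B')$ both lie in $\mathcal K$. The composition of the relations along a path from the first to the second contains $Q_{vv}$, so $B\subseteq B'$. By symmetry $B=B'$. We may therefore put $B_v=B$ for each $(v,B)\in\mathcal K$. Choose the sets for the other indices by induction.

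If $(v,B_v)\in\mathcal K$ and $w\in W$, then either $Q_{vw}[B_v]=E_w$, or $(w,Q_{vw}[B_v])\in\mathcal K$ and so $Q_{vw}[B_v]=B_w$. In both cases $Q_{vw}$ meets $B_v\times B_w$. The remaining pairs are covered by symmetry and the induction hypothesis.
\end{proof}

Write $\Inj(X,H)$ for the set of injections from $X$ to $H$. A \emph{combination on $X$} is a formal integer combination $z=\sum_f z(f)[f]$ of injections with domain $X$. Its \emph{marginal} on $Y\subseteq X$ is $\sum_f z(f)[f|_Y]$. We write $\partial_xz$ for the marginal on $X\setminus\{x\}$. For combinations with disjoint domains and disjoint ranges, $\otimes$ is the bilinear extension of $[f]\otimes[g]=[f\cup g]$.

The third lemma provides a \emph{design} for the pigeonhole principle \cite{bceip}. Over fields its existence follows from \cite{razborov}, and the integer version reflects the connectivity of chessboard complexes \cite{blvz}. We give a direct proof.

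\begin{lemma}\label{lem:design}
Let $\Omega$ be finite and $|H|=2r$. There are combinations $\mu_X$ of injections $X\to H$, one for each $X\subseteq\Omega$ with $|X|\le r$, such that $\mu_\emptyset=[\emptyset]$ and the marginal of $\mu_X$ on each $Y\subseteq X$ is $\mu_Y$.
\end{lemma}

\begin{proof}
A combination \emph{uses} $a\in H$ if $a$ is in the range of an injection with nonzero coefficient. A combination $z$ on $Y$ is \emph{null} if $\partial_yz=0$ for every $y\in Y$. This condition is vacuous for $Y=\emptyset$.

\emph{Claim 1. A null combination $z$ on $Y$ is a sum of null combinations, each using at most $2|Y|$ elements, all of which are used by $z$.}

We use induction on $|Y|$, and then on the size of the set $U$ used by $z$. If $|U|\le2|Y|$ there is nothing to prove. Otherwise fix $a\in U$. For each $y\in Y$, the terms of $z$ that send $y$ to $a$ form $[y\mapsto a]\otimes z_y$, where $z_y$ is null on $Y\setminus\{y\}$. By induction, $z_y$ is a sum of null combinations $o$, each using at most $2|Y|-2$ elements of $U\setminus\{a\}$. For each $o$, choose $b\in U\setminus\{a\}$ not used by $o$. Then $([y\mapsto a]-[y\mapsto b])\otimes o$ is null and uses at most $2|Y|$ elements. Subtracting all of these from $z$, over all $y$ and $o$, leaves a null combination that uses only elements of $U\setminus\{a\}$. The inner induction applies to it.

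\emph{Claim 2. Let $|X|\le r$, $x\in X$ and $Y\subseteq X\setminus\{x\}$. If a combination $z$ on $X\setminus\{x\}$ has $\partial_yz=0$ for all $y\in Y$, then there is $\tilde z$ on $X$ with $\partial_x\tilde z=z$ and $\partial_y\tilde z=0$ for all $y\in Y$.}

Group the terms of $z$ by their restriction $g$ to $X\setminus(Y\cup\{x\})$. This gives $z=\sum_gz_g\otimes[g]$ with each $z_g$ null on $Y$. By Claim 1, $z$ is a sum of combinations $o\otimes[g]$ with $o$ null, each using at most $2(r-1)$ elements. Extend each of them by sending $x$ to an element that it does not use, and let $\tilde z$ be the sum.

We now define $\mu_X$ by induction on $|X|$. Let $X=\{x_1,\dots,x_j\}$ and $\nu_0=0$. Suppose that $\partial_{x_l}\nu_{i-1}=\mu_{X\setminus\{x_l\}}$ for all $l<i$, and put $z=\mu_{X\setminus\{x_i\}}-\partial_{x_i}\nu_{i-1}$. Marginals commute, so $\partial_{x_l}z=0$ for $l<i$. Apply Claim 2 with $x=x_i$ and $Y=\{x_1,\dots,x_{i-1}\}$, and put $\nu_i=\nu_{i-1}+\tilde z$. Then $\partial_{x_l}\nu_i=\mu_{X\setminus\{x_l\}}$ for all $l\le i$. Finally take $\mu_X=\nu_j$.
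\end{proof}

\subsection{Removing the dependence on labels}

\begin{definition}
A \emph{$(k,r)$-instance} over a finite set $\Omega$ consists of a finite set $V$ of unknowns and finitely many constraints $R(v_1,\dots,v_\ell)$ with $R\in\Gamma$. Each unknown $v$ has a \emph{support} $X_v\subseteq\Omega$ of size at most $r$. Each constraint has a support $X\subseteq\Omega$ of size at most $k$ that contains the supports of its unknowns.

For a finite set $L$ of at least $k$ \emph{labels}, an \emph{$L$-solution} $\tau$ assigns a value $\tau(v,h)\in A$ to every $v\in V$ and $h\in\Inj(X_v,L)$, in such a way that
\[
(\tau(v_1,h),\dots,\tau(v_\ell,h))\in R
\]
for every constraint $R(v_1,\dots,v_\ell)$ with support $X$ and every $h\in\Inj(X,L)$. Here and below, $\tau(v,h)$ means $\tau(v,h|_{X_v})$ when $h$ has a larger domain. We let $D_v(\tau)$ be the subuniverse of $\mathbf A$ generated by the values $\tau(v,h)$ as $h$ varies.
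\end{definition}

\begin{proposition}\label{prop:shrink}
Let $1\le r\le k$, and let $L$ be the disjoint union of $K$ and $H$, where $|K|\ge k$ and $|H|=2r$. If a $(k,r)$-instance has an $L$-solution $\tau$, then it has a $K$-solution $\tau'$ with $D_v(\tau')\subseteq D_v(\tau)$ for all $v$, the inclusion being strict whenever $|D_v(\tau)|>1$.
\end{proposition}

\begin{proof}
Write $D_v=D_v(\tau)$. Let $S$ be the set of $K$-solutions $\sigma$ with $\sigma(v,h)\in D_v$ for all $v$ and $h$. It is an algebra under the coordinatewise operations of $\mathbf A$.

Call a map $\phi:\Omega\times K\to L$ a \emph{relabelling} if $\phi(x,a)\ne\phi(y,b)$ whenever both $x\ne y$ and $a\ne b$. For $h\in\Inj(X,K)$, the map $\phi h:x\mapsto\phi(x,h(x))$ then lies in $\Inj(X,L)$, and this construction commutes with restriction. Hence
\[
\tau^\phi(v,h)=\tau(v,\phi h)
\]
defines a member $\tau^\phi$ of $S$.

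\smallskip\noindent
\textbf{Step 1: any two unknowns can be pinned.}
For $v,w\in V$, let $R_{vw}$ be the subuniverse of $D_v\times D_w$ generated by the pairs $(\tau(v,f),\tau(w,f))$ with $f\in\Inj(X_v\cup X_w,L)$. Then $R_{vv}$ is equality and $R_{wv}=R_{vw}^{-1}$. Since $|L|\ge3r$, an injection on a union of one or two supports extends to one more support. It follows that $R_{vw}$ is subdirect, and that the subuniverse $R_{vu}\circ R_{uw}$ contains the generators of $R_{vw}$. So $R_{vw}\subseteq R_{vu}\circ R_{uw}$. We claim:
\begin{equation}\label{eq:pin}
\text{for each $(a,b)\in R_{vw}$, some $\sigma\in S$ has $\sigma(v,h)=a$ and $\sigma(w,h')=b$ for all $h,h'$.}
\end{equation}
The pairs with this property form a subuniverse, so it is enough to treat the generator given by $f\in\Inj(X,L)$, where $X=X_v\cup X_w$. As $|X|\le2r$, there is an injection $\iota:K\to L\setminus f(X)$. For every label $\ell\in K$, put $\phi(x,\ell)=f(x)$ if $x\in X$, and $\phi(x,\ell)=\iota(\ell)$ otherwise. This is a relabelling, and $\sigma=\tau^\phi$ is as required.

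\smallskip\noindent
\textbf{Step 2: an integer combination of relabellings ignores the labels.}
Let $\mu$ be given by Lemma~\ref{lem:design} for $\Omega$ and $H$. We construct relabellings $\phi_1,\dots,\phi_q$ and integers $\lambda_1,\dots,\lambda_q$ such that
\begin{equation}\label{eq:forget}
\sum_i\lambda_i[\phi_ih]=\mu_X\qquad\text{for all $X\subseteq\Omega$ with $|X|\le r$ and all $h\in\Inj(X,K)$.}
\end{equation}
There is one index $i$ for each tuple $(Y,g,f,W)$ with $W\subseteq Y\subseteq\Omega$, $|Y|\le r$, $g\in\Inj(Y,K)$ and $f\in\Inj(Y,H)$. For this index put
\[
\phi_i(x,a)=\begin{cases}f(x)&\text{if $x\in W$ and $a=g(x)$,}\\ a&\text{otherwise,}\end{cases}
\qquad\qquad
\lambda_i=(-1)^{|Y\setminus W|}\mu_Y(f).
\]
Each $\phi_i$ is a relabelling, because $f$ is injective and $H$ is disjoint from $K$.

Fix $X$ and $h$. Suppose some $y\in Y$ has $y\notin X$ or $h(y)\ne g(y)$. Then $\phi_ih$ does not depend on whether $y\in W$, and the sum over $W$ cancels. So only the tuples with $Y\subseteq X$ and $g=h|_Y$ contribute. For these, $\phi_ih=f|_W\cup h|_{X\setminus W}$. Summing over $f$ turns $\mu_Y$ into its marginal $\mu_W$, so the left side of \eqref{eq:forget} equals
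\[
\sum_{W\subseteq X}\ \sum_{Y:\,W\subseteq Y\subseteq X}(-1)^{|Y\setminus W|}\,\mu_W\otimes[h|_{X\setminus W}].
\]
The inner sum vanishes unless $W=X$, which proves \eqref{eq:forget}. The case $X=\emptyset$ shows that $\sum_i\lambda_i=1$.

\smallskip\noindent
\textbf{Step 3: absorption-free domains.}
Divide the unknowns with $|D_v|>1$ into three classes. Put $v$ in $V_1$ if $D_v$ is not absorption-free. Otherwise choose a homomorphism $\pi_v$ from $D_v$ onto a simple algebra $T_v$. Preimages of absorbing subuniverses are absorbing, so $T_v$ is absorption-free. Put $v$ in $V_2$ if $T_v$ is nonabelian, and in $V_3$ if it is abelian. Consider the homomorphism
\[
\pi:\sigma\longmapsto\bigl(\pi_v(\sigma(v,h))\bigr)_{v\in V_2\cup V_3,\ h\in\Inj(X_v,K)}
\]
on $S$. Its image $\pi(S)$ is subdirect, by \eqref{eq:pin} with $v=w$. We will find elements $c_v\in T_v$ such that $\pi(S)$ contains the tuple $c$ whose $(v,h)$ coordinate is $c_v$ for every $h$.

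First consider $V_3$. The product of the algebras $T_v$, $v\in V_3$, is abelian, as the product of the witnessing congruences shows. By Theorem~\ref{thm:algebra}(c), a term $\pterm$ acts on it as $x-y+z$. The kernel of each projection is compatible with $\pterm$, and so is a partition into cosets of a subgroup. Thus $\pterm$ acts as $x-y+z$ on each of these $T_v$ for the quotient group structure. Since $\sum_i\lambda_i=1$, iterating $\pterm$ gives a term that acts on all of them as
$x_1+\sum_i\lambda_i(x_i-x_1)=\sum_i\lambda_ix_i$.
Apply this term to $\tau^{\phi_1},\dots,\tau^{\phi_q}$ to obtain $\sigma\in S$. For $v\in V_3$, equation \eqref{eq:forget} gives
\[
\pi_v(\sigma(v,h))=\sum_i\lambda_i\,\pi_v(\tau(v,\phi_ih))=\sum_{f\in\Inj(X_v,H)}\mu_{X_v}(f)\,\pi_v(\tau(v,f)).
\]
This element does not depend on $h$, and we take it as $c_v$.

Next consider $V_2$. Let $Q_{vw}$ be the image of $R_{vw}$ in $T_v\times T_w$. By Lemma~\ref{lem:simple}(a), it is full or the graph of a bijection. The relations $Q_{vw}$ inherit from the $R_{vw}$ the three conditions of Lemma~\ref{lem:choice}. That lemma, with $\B_v$ the family of singletons, gives elements $c_v$ with $(c_v,c_w)\in Q_{vw}$ for all $v,w\in V_2$. By \eqref{eq:pin}, on any two nonabelian coordinates $(v,h)$ and $(w,h')$ the tuple $c$ agrees with a member of $\pi(S)$. This includes the case $v=w$.

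Both hypotheses of Lemma~\ref{lem:simple}(c) now hold, so $c\in\pi(S)$.

\smallskip\noindent
\textbf{Step 4: domains with absorption.}
For $v\in V_1$, let $\B_v$ be the family of nonempty proper subuniverses that absorb $D_v$ via $\tterm$. It is nonempty by the choice of $\tterm$. The image of such a subuniverse under a subdirect subuniverse of $D_v\times D_w$ is nonempty and absorbs $D_w$ via $\tterm$. Lemma~\ref{lem:choice} therefore gives $B_v\in\B_v$ such that $R_{vw}$ meets $B_v\times B_w$ for all $v,w\in V_1$. Put
\[
S_v=\{\sigma\in S:\sigma(v,h)\in B_v\text{ for all }h\}.
\]
Each $S_v$ absorbs $S$ via $\tterm$. By \eqref{eq:pin}, each is nonempty and any two intersect.

It follows that they all intersect. Indeed, suppose that any $j\ge2$ of them do, and take $j+1$ of them. For $i=1,2,3$, choose $\sigma_i$ lying in all of these except possibly the $i$th. Then $\tterm(\sigma_1,\sigma_2,\sigma_3)$ lies in all $j+1$.

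So $S'=\bigcap_{v\in V_1}S_v$ is a nonempty absorbing subuniverse of $S$, where $S'=S$ if $V_1$ is empty. Its image $\pi(S')$ absorbs $\pi(S)$, which is absorption-free by Lemma~\ref{lem:simple}(b). Hence $\pi(S')=\pi(S)$, and we can choose $\tau'\in S'$ with $\pi(\tau')=c$.

For $v\in V_1$, all values $\tau'(v,h)$ lie in $B_v$. For $v\in V_2\cup V_3$, they all lie in the block $\pi_v^{-1}(c_v)$. In each case this is a proper subuniverse of $D_v$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
Since $A$ is finite, propositional compactness applies. It is enough to satisfy an arbitrary finite subset of $\gnd(\Sigma,\nat)$ while agreeing with $M$ on the atoms over $C$.

For each constraint in this subset, fix a clause and a substitution $\theta$ that produce it. Let its support be the set of names outside $C$ that $\theta$ substitutes, and let $\Omega$ be the union of these supports. Let the unknowns be the atoms that occur in the subset, the support of an atom being its set of names outside $C$. This is a $(k,r)$-instance.

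For $h\in\Inj(X_v,Z)$, let $\tau(v,h)$ be the value in $M$ of the atom obtained from $v$ by replacing each $x\in X_v$ with $h(x)$. Consider a constraint with support $X$, and let $h\in\Inj(X,Z)$. Extended by the identity on $C$, the map $h$ is injective. So $h\circ\theta$ satisfies the same guard as $\theta$ does, and it yields a member of $\gnd(\Sigma,C\cup Z)$. Thus $\tau$ is a $Z$-solution.

Apply Proposition~\ref{prop:shrink} $d-1$ times. We obtain a $K$-solution with $|K|=k$ in which every $D_v$ is a singleton $\{a_v\}$. The support of each constraint injects into $K$, so the assignment $v\mapsto a_v$ satisfies all the constraints. If $v$ is an atom over $C$, then $X_v=\emptyset$ and $D_v(\tau)=\{M(v)\}$, so $a_v=M(v)$.

For the last assertion, a model of $\gnd(\Sigma,C\cup Z)$ that falsifies $\alpha$ yields a model of $\Sigma$ that falsifies $\alpha$. The converse holds because $\Sigma$ entails its groundings.
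\end{proof}

\section{PAC-Semantics and Partial Observability}

We now recall the learning model of \cite{bj}, which builds on \cite{valiant,michael,juba}. Models are drawn from an arbitrary Borel probability distribution $\mathcal D$. The \emph{validity} of a sentence is the probability that a model drawn from $\mathcal D$ satisfies it.

\begin{definition}
A \emph{partial model} $N$ assigns values to finitely many ground atoms. We identify it with the conjunction of these assignments. A \emph{masking process} $\Theta$ is a measurable, possibly randomized, rule that takes each model to a partial model that it extends. \emph{Examples} are independent draws from the resulting distribution $\Theta(\mathcal D)$.
\end{definition}

What is hidden may depend arbitrarily on the model. The learner is given an explicit KB $\Delta$, a ground query $\alpha$ and the examples. It should do as well as if it also knew an implicit KB $\I$ that the examples support.

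\begin{definition}
A ground constraint is \emph{witnessed} in $N$ if every model extending $N$ satisfies it. Let $C$ be the set of names in $\Delta$, $\I$ and $\alpha$. We say that $N$ \emph{witnesses $\I$ on $n$ names} if there is a set $Z$ of $n$ names outside $C$ such that every constraint of $\gnd(\I,C\cup Z)$ is witnessed in $N$.
\end{definition}

A disjunction is witnessed as soon as one of its literals is seen to be true, so most atoms may remain hidden. The set $Z$ may differ from one example to the next. Witnessing on $n$ names implies witnessing on fewer.

\begin{definition}\label{def:suffice}
We say that \emph{$n$ names suffice for $\Gamma$ at rank $k$} if there is a learner with the following property. Given a $\Gamma$-KB $\Delta$ of rank at most $k$, a ground query $\alpha$ and $\gamma,\delta\in(0,1)$, it draws finitely many examples and returns a number $\hat p$. For all $\mathcal D$ and $\Theta$, with probability at least $1-\delta$:
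\begin{itemize}
\item[\textbf{I}] if $\Delta\supset\alpha$ has validity at most $p$, then $\hat p\le p+\gamma$;
\item[\textbf{II}] if a $\Gamma$-KB $\I$ of rank at most $k$ satisfies $\Delta\land\I\models\alpha$ and is witnessed on $n$ names with probability at least $p$, then $\hat p\ge p-\gamma$.
\end{itemize}
\end{definition}

The learner may be randomized and need not be efficient. Belle and Juba obtain guarantees I and II with $n=k$ for clauses whose guards never compare two variables.

\section{Implicit Learnability}

Theorem~\ref{thm:ground} can be combined with the counting scheme of \cite{juba,bj}. The result is Algorithm~\ref{alg:main}. It is told nothing about the implicit KB, not even its rank, and it does not search for the names on which that KB is witnessed.

\begin{algorithm}[ht]
\caption{Implicit learning with equality}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} examples $N^{(1)},\dots,N^{(m)}$; a $\Gamma$-KB $\Delta$ of rank at most $k_0$, where $k_0\ge1$; a ground query $\alpha$
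\STATE $u\gets0$
\FOR{$i=1,\dots,m$}
\STATE Let $C_i$ be the set of names in $\Delta$, $\alpha$ and $N^{(i)}$, and let $Z_i$ be a set of $(2d-1)k_0$ other names
\IF{$\gnd(\Delta,C_i\cup Z_i)\land N^{(i)}\land\neg\alpha$ is unsatisfiable}
\STATE $u\gets u+1$
\ENDIF
\ENDFOR
\STATE Return $\hat p=u/m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $\Gamma$ be Taylor, let $\Delta$ be a $\Gamma$-KB, let $\alpha$ be a ground query, and let $m\ge\frac1{2\gamma^2}\ln\frac2\delta$. For all $\mathcal D$ and $\Theta$, with probability at least $1-\delta$ the output of Algorithm~\ref{alg:main} satisfies the following.
\begin{itemize}
\item[\textbf{I}] If $\Delta\supset\alpha$ has validity at most $p$, then $\hat p\le p+\gamma$.
\item[\textbf{II}] Suppose there are a $\Gamma$-KB $\I$ and integers $1\le r\le k$ such that
\begin{enumerate}
\item $\Delta\land\I\models\alpha$,
\item $\Delta\cup\I$ has rank at most $k$ and arity at most $r$, and
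\item with probability at least $p$, an example witnesses $\I$ on $k+2r(d-1)$ names.
\end{enumerate}
Then $\hat p\ge p-\gamma$.
\end{itemize}
In particular, $(2d-1)k$ names suffice for $\Gamma$ at every rank $k\ge1$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ground} to $\Delta$ and the ground query $N^{(i)}\supset\alpha$. It shows that the algorithm counts $N^{(i)}$ exactly when $\Delta\land N^{(i)}\models\alpha$. Let $p^*$ be the probability of this event. By Hoeffding's inequality, $|\hat p-p^*|\le\gamma$ with probability at least $1-\delta$. It remains to bound $p^*$.

\smallskip\noindent
\textbf{Part I: $p^*\le p$.} If $\Delta\land N\models\alpha$, then the model that produced $N$ extends $N$, and so satisfies $\Delta\supset\alpha$.

\smallskip\noindent
\textbf{Part II: $p^*\ge p$.} Suppose that $N$ witnesses $\gnd(\I,C\cup Z)$, where $C$ is the set of names in $\Delta$, $\I$ and $\alpha$, and $Z$ consists of $k+2r(d-1)$ other names. Let $M$ be any model of $\Delta$ that extends $N$. Then $M$ satisfies $\gnd(\Delta\cup\I,C\cup Z)$. By Theorem~\ref{thm:ground}, some model $M'$ of $\Delta\cup\I$ agrees with $M$ on the atoms over $C$. We have $M'\models\alpha$, and so $M\models\alpha$. Thus $\Delta\land N\models\alpha$.
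\end{proof}

We turn to the converse. Put $\tow_0(s)=s$ and $\tow_{j+1}(s)=2^{\tow_j(s)}$. The proof encodes colorings of the shift graphs of Erd\H{o}s and Hajnal \cite{eh}, using the color reduction of Cole and Vishkin \cite{cv}.

\begin{theorem}\label{thm:lower}
Suppose $\Gamma$ is not Taylor, and let $k\ge2$ and $s\ge1$. Then $\tow_{k-1}(s)$ names do not suffice for $\Gamma$ at rank $k$. The failure occurs for an explicit KB with $O(k+s)$ clauses, where the constant depends on $\Gamma$, and an implicit KB consisting of one clause of rank $1$.
\end{theorem}

\begin{proof}
Let $Z$ be a set of $\tow_{k-1}(s)$ names. We construct $\Delta$, $\I$, $\alpha$, a partial model $N$ and models $M_0,M_1$ extending $N$ such that
\begin{equation}\label{eq:pair}
\Delta\land\I\models\alpha,\qquad N\text{ witnesses $\I$ on $|Z|$ names},\qquad M_1\models\Delta\land\I,\qquad M_0\models\Delta\land\neg\alpha.
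\end{equation}
This is enough. Take $\gamma=\delta=1/3$, let $\mathcal D$ be concentrated on $M_0$ or on $M_1$, and mask both models to $N$. The learner receives the same input in the two cases. Yet with probability at least $2/3$ it must return $\hat p\le1/3$ in the first and $\hat p\ge2/3$ in the second.

\smallskip\noindent
\textbf{A coloring.} Call a coloring of the $j$-tuples of distinct elements of a set \emph{proper} if $(z_1,\dots,z_j)$ and $(z_2,\dots,z_{j+1})$ receive different colors whenever $z_1,\dots,z_{j+1}$ are distinct.

Suppose the $j$-tuples from $Z$ have a proper coloring $\chi$ with at most $4\cdot2^n$ colors, where $n\ge2$. Write the colors as strings of $2n$ bits. Give $(z_1,\dots,z_{j+1})$ the color $(i,b)$, where $i$ is the first position at which $\chi(z_1,\dots,z_j)$ and $\chi(z_2,\dots,z_{j+1})$ differ, and $b$ is the $i$th bit of the former. This uses at most $4n$ colors. It is proper: if $(z_2,\dots,z_{j+2})$ also had color $(i,b)$, then the $i$th bit of $\chi(z_2,\dots,z_{j+1})$ would both equal $b$ and differ from $b$.

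Start by giving each name its own color. By induction, for $1\le j\le k-1$ the $j$-tuples from $Z$ have a proper coloring with at most $4\,\tow_{k-j}(s)$ colors. In particular, the $(k-1)$-tuples have a proper coloring by strings of $s+2$ bits.

\smallskip\noindent
\textbf{The knowledge bases.} Take $A_0,A_1$ from Theorem~\ref{thm:nontaylor}, and fix $a_0\in A_0$ and $a_1\in A_1$. Reading values in $A_0$ as false and values in $A_1$ as true, we want $\Delta$ to say that, for all distinct $x_1,\dots,x_k$,
\begin{equation}\label{eq:shift}
Q\ \lor\ \bigvee_{j=1}^k\neg U(x_j)\ \lor\ \bigvee_{i=1}^{s+2}\bigl(P_i(x_1,\dots,x_{k-1})\oplus P_i(x_2,\dots,x_k)\bigr).
\end{equation}
Let $F$ be the Boolean relation that \eqref{eq:shift} imposes on its atoms. Introducing a variable for each binary connective and each negation expresses $F$ as an existentially quantified conjunction of $O(k+s)$ relations of arity at most $3$. There are finitely many such relations. So Theorem~\ref{thm:nontaylor} gives a pp-definition of $\widehat F$ with $O(k+s)$ conjuncts.

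In this definition, substitute the atoms of \eqref{eq:shift} for the free variables. Replace each quantified variable by a new auxiliary predicate applied to $(x_1,\dots,x_k)$. Guard each conjunct by the condition that the $x_j$ are distinct, and let $\Delta$ be the resulting KB. An interpretation of $Q$, $U$ and the $P_i$ extends to a model of $\Delta$ exactly when $\widehat F$ holds at every tuple of $k$ distinct names.

Let $\I=\{\forall x\,(U(x)=a_1)\}$, and let $\alpha$ be $\neg(Q=a_0)$. In a model of $\Delta\land\I\land\neg\alpha$, the $P_i$ would define a proper coloring of the $(k-1)$-tuples from $\nat$ with finitely many colors. By Ramsey's theorem, there are $z_1<\dots<z_k$ all of whose increasing $(k-1)$-tuples have the same color, a contradiction. So $\Delta\land\I\models\alpha$.

\smallskip\noindent
\textbf{The models.} Let $N$ assign $a_1$ to $U(z)$ for each $z\in Z$, and nothing else. In $M_1$, let $Q$, $U$ and the $P_i$ be constantly $a_1$. In $M_0$, let $Q=a_0$, and let $U$ be $a_1$ on $Z$ and $a_0$ elsewhere. Let the $P_i$ spell out, with the values $a_0$ and $a_1$, the proper coloring on tuples of distinct names from $Z$, and let them be $a_0$ elsewhere. In both cases \eqref{eq:shift} holds at every tuple of distinct names, so the auxiliary predicates can be chosen to satisfy $\Delta$. This establishes \eqref{eq:pair}.
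\end{proof}

The model $M_0$ satisfies $\gnd(\Delta\cup\I,Z)\land\neg\alpha$, so the same construction shows that the grounding trick fails for these languages.

For Boolean Taylor languages, Theorem~\ref{thm:learn} gives $3k$ names. The number $k$ from the setting of \cite{bj} cannot be recovered.

\begin{proposition}\label{prop:parity}
Let $\Gamma$ consist of all parity equations over $\{0,1\}$, and let $k\ge2$ be a power of two. Then $2k-2$ names do not suffice for $\Gamma$ at rank $k$.
\end{proposition}

\begin{proof}
We again establish \eqref{eq:pair}. For $J\subseteq\{1,\dots,k\}$, let $x_J$ be the corresponding subsequence of $(x_1,\dots,x_k)$. Let $\Delta$ say that, for all distinct $x_1,\dots,x_k$,
\[
Q\oplus U(x_1,\dots,x_k)\oplus\bigoplus_{\emptyset\ne J\subsetneq\{1,\dots,k\}}P_{|J|}(x_J)=1.
\]
Let $\I$ say that $U$ is identically $0$, and let $\alpha$ be $Q=1$.

Assume $\Delta\land\I$, and add up the equations for all increasing $k$-tuples from a set of $2k-1$ names. By Lucas' theorem their number $\binom{2k-1}{k}$ is odd. Each atom of $P_j$ that occurs does so $\binom{2k-1-j}{k-1}$ times, which by the same theorem is even for $1\le j\le k-1$. The sum is therefore $Q=1$.

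Now take $Y\subseteq Z$ with $|Y|=k-1$ and $|Z|=2k-2$. Let $N$ reveal that $U=0$ on all tuples from $Z$. In $M_1$, set $Q=1$ and all other atoms to $0$. In $M_0$, set $Q=0$, and let $P_j$ be $1$ exactly on the tuples from $Y$. A $k$-element set $X\subseteq Z$ meets $Y$ in a nonempty proper subset of $X$. So exactly $2^{|X\cap Y|}-1$ of the atoms $P_{|J|}(x_J)$ are true, and the equation holds with $U=0$. On tuples not contained in $Z$, choose $U$ to satisfy the equation.
\end{proof}

\section{Tractable Reasoning}

Belle and Juba obtain tractability by weakening entailment to a bounded number of case splits. Over a Taylor language, the full guarantee of Theorem~\ref{thm:learn} can be kept.

Say that a ground query is in \emph{clausal form} if it is a conjunction of formulas $\neg(t_1=a_1\land\dots\land t_j=a_j)$. For $A=\{0,1\}$ this is CNF.

\begin{theorem}\label{thm:time}
Fix $k_0$. Let $\Gamma$ be a finite Taylor language, or one of Schaefer's four classes with constraints written as CNFs or systems of equations. If $\Delta$ has rank at most $k_0$ and $\alpha$ is in clausal form, then Algorithm~\ref{alg:main} runs in time polynomial in the total size of $\Delta$, $\alpha$ and the examples. The polynomial does not depend on the size, vocabulary or rank of the implicit KB.
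\end{theorem}

\begin{proof}
The grounding for the $i$th example has at most $|\Delta|\,(|C_i|+(2d-1)k_0)^{k_0}$ constraints. The formula $\neg\alpha$ is a disjunction of conjunctions of singleton constraints, and $N^{(i)}$ is one such conjunction. So each test consists of at most $|\alpha|$ satisfiability problems for ground constraints over $\Gamma$, each of polynomial size. These are solved in polynomial time by Theorem~\ref{thm:csp} or, for Schaefer's classes, by unit propagation, a 2-SAT algorithm or Gaussian elimination.
\end{proof}

Collecting our results gives the dichotomy.

\begin{corollary}\label{cor:main}
For a constraint language $\Gamma$ over $d$ values that contains equality and the singletons, the following are equivalent:
\begin{enumerate}
\item $\Gamma$ is Taylor;
\item $(2d-1)k$ names suffice for $\Gamma$ at every rank $k\ge1$;
\item some finite number of names suffices for $\Gamma$ at rank $2$.
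\end{enumerate}
If $\Gamma$ is finite and $\mathrm P\ne\mathrm{NP}$, these hold exactly when satisfiability of ground constraints over $\Gamma$ is in $\mathrm P$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:learn} shows that 1 implies 2, and 2 implies 3. If $\Gamma$ is not Taylor, then by Theorem~\ref{thm:lower}, $2^s$ names do not suffice at rank $2$ for any $s$. Neither does any smaller number, so 3 fails. The last statement follows from Theorem~\ref{thm:csp}.
\end{proof}

\noindent
\textbf{Discussion.}
Theorem~\ref{thm:learn} also covers some quantified queries. If $\Psi$ is a $\Gamma$-KB, then $\neg\Psi$ is an existential sentence, and $\Delta\supset\neg\Psi$ is equivalent to $(\Delta\land\Psi)\supset\mathit{false}$. We can therefore run the algorithm on $\Delta\cup\Psi$, counting $\Psi$ toward the rank and arity. In the Horn case this includes all unions of conjunctive queries with inequalities. As in \cite{bj}, we do not certify that the implicit KB is true of the whole domain, and we do not treat universal queries. Those require assumptions on the masking process \cite{gj}.

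Proposition~\ref{prop:shrink} can also be read in terms of proof complexity. Regard $\Omega$ as a set of pigeons and $L$ as a set of holes. An $L$-solution is a local rule that would turn an injection of the pigeons into the holes into a solution of the instance. Over a Taylor language, once there are $k+2r(d-1)$ holes, such a rule exists only if the instance is satisfiable, however many pigeons there are. For linear equations this corresponds to the linear Nullstellensatz degree bound for the pigeonhole principle \cite{razborov}.

We do not know whether the number of names must grow with $d$. Our proof spends $2r$ names in each of $d-1$ rounds, and it is possible that $O(k)$ names, with an absolute constant, suffice for every Taylor language.

\section{Conclusions}

We determined for which constraint languages a universal knowledge base with unrestricted equality can be learned implicitly from examples that witness it on a number of additional individuals depending only on its rank. For ground queries and languages over $d$ values with equality and constants, these are exactly the Taylor languages. For them $(2d-1)k$ individuals suffice at rank $k$, and for all others no number suffices at rank $2$. For finite languages, assuming $\mathrm P\ne\mathrm{NP}$, small examples are therefore enough in precisely the cases where propositional reasoning is tractable.

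\end{document}
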